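# Generic identification of cross-world mediator dependence in cluster-randomized trials: a sharp cluster-size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separating individual from spillover mediation in a cluster-randomized trial requires the joint law of one person's treated mediators and other people's control mediators. Existing analyses assume that these are independent, or vary their dependence in a sensitivity analysis. We give conditions under which the trial itself reveals this dependence. We retain sequential ignorability for the outcome and assume that members are i.i.d. given a latent cluster effect. We also assume that the cluster-specific mediator distribution varies in finitely many dimensions, $d_0$ under control and $d_1$ under treatment. Suppose that $s\ge1$ of these dimensions are shared. Outside an algebraic exceptional set of cluster-effect distributions, matching intracluster moments across arms recovers the shared dimensions from clusters of size $N$ if and only if

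$$\binom{N+s}{s}-s-1>s(d_0+d_1-s).$$

If, in addition, one arm's variation is contained in the other's, the spillover mediation effect has an explicit formula. Outside the exceptional set, both conditions can be checked from the observed law. Three members suffice when the arms vary along the same factors. For categorical mediators with a cluster-invariant response and full-rank control variation, the whole joint law of the potential mediators is recovered above the threshold. We also obtain estimation rates that are explicit in the intracluster correlation.

## 1 Introduction

In a cluster-randomized trial (CRT), treatment can change a person's outcome through that person's own mediators or through those of other cluster members. VanderWeele et al. (2013) and Cheng and Li (2024) separated these pathways for one mediator. Ohnishi and Li (2024) did so for several mediators with unknown causal structure, building on the exit effects of Xia and Chan (2022). All of these estimands combine treated and control values of the mediators within one cluster, although each cluster is observed under one arm only.

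Ohnishi and Li (2024) bridge this gap with conditional homogeneity and with cross-world independence between individuals. The latter is restrictive. If treatment leaves a mediator unchanged, it forces the residual intracluster correlation of that mediator to be zero. Later work treats the dependence as an unidentified copula parameter (Ohnishi, Daniels and Li, 2026; Bhandari, Li and Daniels, 2026), or turns to interventional estimands (Ham, Cheng and Li, 2026). Cross-world quantities have also been identified from designs in which each site contains both arms (Wu and Mao, 2025; Hoshino, 2026), which a parallel CRT does not provide.

This paper shows that a parallel CRT carries cross-world information of its own. Randomization gives a latent cluster factor the same distribution in both arms, and products over distinct members estimate its moments. A shared factor can therefore be recognized by its moments, provided that there are too many of them to agree by accident. We assume conditionally i.i.d. members and sequential ignorability for the outcome throughout.

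First, for finite-dimensional heterogeneity and a generic cluster-effect distribution, we find the exact cluster size at which accidental agreement disappears (Theorem 1). Second, above this threshold we identify the spillover effect when one arm's heterogeneity contains the other's, and bound it otherwise (Theorem 2). Under further conditions we recover all exit effects and interactions, including the higher-order interactions left open by Ohnishi and Li (2024). Third, in the nested case with known dimensions we derive an estimation rate, which is locally minimax for smooth cluster-effect laws except in a boundary case (Theorem 3). Two further results relax the setting. Theorem 4 drops exact sharing when heterogeneity is high-dimensional, substantially correlated across arms and randomly skewed. Proposition 2 covers infinite-dimensional nested Dirichlet process mixtures when the response is cluster-invariant and injective.

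The closest mathematical work concerns unpaired data. Gulrajani and Hashimoto (2022) use third moments to identify an invertible linear map between two domains, which is the idea behind our special case $s=d_0=d_1$. Sturma et al. (2023) and Timilsina, Shrestha and Fu (2024) recover shared components by matching entire distributions, under independence or variability conditions on the components. A cluster of size $N$ reveals only $N$ orders of moments, and our components may be dependent. To our knowledge, the threshold and its consequences for mediation are new. Our dimension count is in the tradition of Matsumura and Monsky (1964), and our lower bound adapts the moment-matching argument used for multireference alignment (Perry et al., 2019).

### 1.1 A motivating example

Consider a binary mediator, such as attendance at a child health check-up. Suppose that its prevalence in a cluster would be $q_a+b_aZ$ under arm $a$, where $Z$ is standardized and $b_0b_1\neq0$. The covariance between one person's treated mediator and another's control mediator is then $b_0b_1$. Cross-world independence would set it to zero.

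In arm $a$, the covariance of two members is $b_a^2$, and the centered product moment of three members is $b_a^3\,\mathbb EZ^3$. If $Z$ is skewed, these determine $b_0b_1$. They also give evidence that one factor drives both arms, because unrelated factors would have the same absolute skewness only by coincidence. With several mediators, the unknown sign becomes an unknown linear map between unknown subspaces, and coincidences are harder to exclude.

## 2 Assumptions, Estimands, and Identification

### 2.1 Notation and data structure

We observe $I$ independent clusters and work within a stratum of cluster size $N\ge2$ and cluster-level covariates. Member $j$ of cluster $i$ has potential mediators $M_{ij}(a)=(M^{(1)}_{ij}(a),\dots,M^{(K)}_{ij}(a))$ in a standard Borel product space $\mathcal M$, and potential outcomes $Y_{ij}(a,\mathbf m)$ for $\mathbf m\in\mathcal M^N$. No causal order among the mediators is assumed. We drop $i$ when possible and write $\mathbb E_a$ for expectation over observed clusters in arm $a$.

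**Assumption 1 (Design and sequential ignorability).** Consistency holds, clusters do not interfere, and treatment is assigned by independent Bernoulli draws with a fixed probability in $(0,1)$. The outcomes $Y_j(1,\cdot)$ are independent of $(\mathbf M(0),\mathbf M(1))$. Their mean $\mathbb EY_j(1,\mathbf m)=\mu(m_j,\mathbf m_{-j})$ is bounded and symmetric in the peers, and the treated-arm regression identifies it at every $\mathbf m$.

**Assumption 2 (Nested exchangeability).** Given a latent cluster effect $U$, the pairs $(M_j(0),M_j(1))$ are i.i.d.

Let $F_a$ be the conditional law of $M_j(a)$ given $U$. Write $F_a(h)=\int h\,dF_a$ and $\bar F_a=\mathbb EF_a$. The *heterogeneity space* of arm $a$ is the space of random variables

$$H_a=\{F_a(h)-\bar F_a(h):h\text{ bounded and measurable}\}.$$

**Assumption 3 (Finite-dimensional heterogeneity).** $d_a=\dim H_a<\infty$ for $a=0,1$.

The dimension $d_a$ is observable, since it is the rank of the bilinear form $\mathrm{Cov}_a\{h(M_1),h'(M_2)\}$. Assumption 3 always holds for categorical mediators. It excludes Gaussian random intercepts for continuous ones. Put

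$$S=H_0\cap H_1,\qquad s=\dim S,\qquad d=d_0+d_1-s.$$

If the coordinates of $Z\in\mathbb R^d$ form a basis of $H_0+H_1$, then $F_a=\bar F_a+Z^\top\nu_a$ for vectors $\nu_a$ of signed measures, which we call the *loadings*. The law $Q$ of $Z$ is centered and has bounded support and nonsingular covariance. Three examples show the range of this model.

* *Latent types.* Individuals belong to finitely many types, each with its own law for $(M(0),M(1))$, and clusters differ in their type frequencies. This is a finite common-atoms model (Denti et al., 2023). If the types have linearly independent mediator laws in arm $a$, then $H_{1-a}\subset H_a$.
* *Cluster-invariant response.* If $M_j(1)\perp U\mid M_j(0)$, then $F_1=F_0\Lambda$ for a Markov kernel $\Lambda$, so $H_1\subset H_0$.
* *Cross-world independence.* If $F_0\perp F_1$, then $s=0$.

### 2.2 Causal mediation estimands

For $J\subset[K]=\{1,\dots,K\}$, let $M_j^J$ take its coordinates in $J$ from $M_j(0)$ and the rest from $M_j(1)$. Define

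$$\theta(J,L)=\mathbb E\Big[\frac1N\sum_{j=1}^NY_j(1,M_j^J,\mathbf M_{-j}^L)\Big]=\mathbb E\,\mu(M_1^J,\mathbf M_{-1}^L).$$

The exit spillover and exit individual mediation effects of Ohnishi and Li (2024) are

$$\mathrm{ESME}^{(k)}=\theta(\emptyset,\emptyset)-\theta(\emptyset,\{k\}),\qquad \mathrm{EIME}^{(k)}=\theta(\emptyset,\{k\})-\theta(\{k\},\{k\}).$$

Their sum is the exit indirect effect. The interaction among the mediators in $J$ is $\sum_{L\subset J}(-1)^{|L|}\theta(L,L)$. The spillover mediation effect through all mediators is

$$\mathrm{SME}=\mathbb E_1Y_1-\omega,\qquad \omega=\theta(\emptyset,[K]).$$

For $K=1$ this is the estimand of Cheng and Li (2024).

### 2.3 Nonparametric identification

Let $\psi_a:\mathcal M\to\mathbb R^t$ be bounded, with $\bar F_a(\psi_a)=0$. Assumption 2 gives

$$\mathbb E_a\{\psi_a(M_1)\otimes\cdots\otimes\psi_a(M_m)\}=\mathbb E\{F_a(\psi_a)^{\otimes m}\},\qquad m\le N.\tag{1}$$

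**Definition 1.** The pair $(\psi_0,\psi_1)$ is a *match of dimension $t$* if the tensors (1) agree across arms for $m=2,\dots,N$ and are nonsingular for $m=2$. It is *genuine* if $F_0(\psi_0)=F_1(\psi_1)$ almost surely, and *spurious* otherwise.

Being a match is a property of the observed law, whereas being genuine is a cross-world property. A basis of $S$ gives a genuine match of dimension $s$, and no genuine match is larger.

**Definition 2.** Fix the loadings. A statement holds for *generic* $Q$ if it holds whenever some fixed nonzero polynomial in the central moments of $Q$ of orders $2,\dots,N$ does not vanish.

For example, a generic statement holds almost surely if the law of the uncentered factors is drawn from a Dirichlet process whose base measure has a density (Appendix A.1). Some exceptional set is unavoidable, because coupling $F_0$ and $F_1$ independently always reproduces the observed law. As with faithfulness in causal discovery, we discard explanations that need an exact numerical coincidence.

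Let $D_N(t)=\binom{N+t}{t}-t-1$ be the number of moments of orders $2,\dots,N$ in $t$ variables.

**Theorem 1 (Sharp threshold).** *Under Assumptions 2 and 3, the following hold for any loadings and generic $Q$.*

*(a) Every match of dimension $t\ge\max(s,1)$ is genuine, provided that*

$$D_N(t)>t(d_0+d_1-t).\tag{2}$$

*(b) If $s\ge1$ and (2) fails at $t=s$, then there is a spurious match of dimension $s$.*

Part (a) can be used without knowing $s$. Let $t^*\ge s$ be the largest dimension of a match, which is observable. If (2) holds at $t^*$, then $t^*=s$ and every largest match is genuine. Conversely, if (2) holds at $s$, then it holds at $t^*$, because $D_N(t)/t$ is increasing.

Pairs never suffice. Triples suffice exactly when $(s+1)(s+5)>6d$, which includes every model with $H_0=H_1$. A single shared factor needs $N\ge d+2$, and this size suffices for every $s\ge1$.

To obtain the estimands, take a largest match and normalize its second moment to the identity. Define the observable signed kernels

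$$\Phi_a(x,dy)=\bar F_a(dy)+\psi_{1-a}(x)^\top\,\mathbb E_a\big[\psi_a(M_2)\,\mathbf 1\{M_1\in dy\}\big].$$

Choose centered features $\psi_1^\perp$ whose cluster means complete $F_1(\psi_1)$ to an orthonormal basis of $H_1$. The observable quantity $\chi^2=\mathbb E_1|\mathbb E_1\{\psi_1^\perp(M_2)\mid M_1\}|^2$ measures the unmatched heterogeneity under treatment.

**Theorem 2 (Mediation effects).** *Suppose that Assumptions 1–3 hold, that $Q$ is generic, and that (2) holds at $t^*$.*

*(a) We have*

$$\Big|\,\omega-\mathbb E_0\int\mu(y,\mathbf M_{-1})\,\Phi_1(M_1,dy)\Big|\le\|\mu\|_\infty\,\chi.\tag{3}$$

*If $t^*=d_1$, then $\chi=0$ and the SME is identified.*

*(b) If $t^*=d_0$, the SME is identified by*

$$\omega=\mathbb E_1\int\mu(M_1,y_2,\dots,y_N)\prod_{j=2}^N\Phi_0(M_j,dy_j).$$

*(c) Suppose that $t^*=d_a$ for some $a$ and that the mediators are bounded and real. Suppose also that $\mu=\alpha(\bar m_{-1})+m_1^\top\beta(\bar m_{-1})$, where $\bar m_{-1}$ is the peer average and $\alpha,\beta$ are Lipschitz on $\mathbb R^K$. In arm $1-a$, impute $M_j(a)$ by $\int y\,\Phi_a(M_j,dy)$. Evaluating $\theta(J,L)$ on the imputed mediators has error at most $CN^{-1/2}$ for all $J,L$. Here $C$ depends only on the Lipschitz constants and on bounds for the true and imputed mediator vectors.*

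*(d) Suppose that $\mathcal M$ is finite, $d_0=|\mathcal M|-1$, and $M_j(1)\perp U\mid M_j(0)$. Then $\Phi_1$ is the transition matrix from $M_j(0)$ to $M_j(1)$. The joint law of $(\mathbf M(0),\mathbf M(1))$ and every $\theta(J,L)$ are identified exactly.*

Keeping only the first term of $\Phi_1$ in (3) gives the usual formula under cross-world independence. The second term is a correction learned from the trial. Parts (a)–(c) place no restriction on how a person's two potential mediator vectors are coupled given $U$.

Part (d) needs neither monotonicity nor rank preservation. With two binary mediators, for example, three members suffice if the transition matrix has rank three or four, and five suffice if it has rank two. Since $M$ can be any post-treatment variable, part (d) also applies to the joint law of categorical potential outcomes.

Neither nesting nor the threshold can be dropped from the point-identification statements.

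**Proposition 1.** *Let Assumptions 2 and 3 hold. In each case below there are a bounded $\mu$ and a second model, with the same observed law and the same $(d_0,d_1,s)$, whose SME is different.*

*(i) $s<\min(d_0,d_1)$, and $Q$ has a density bounded away from zero on some ball.*

*(ii) $s=\min(d_0,d_1)\ge1$, inequality (2) fails at $s$, and $Z$ is a sufficiently small positive multiple of a vector with generic law.*

## 3 Estimation and Extensions

### 3.1 A moment-matching estimator

Suppose that $H_1\subset H_0$ and $s\ge1$; the reverse inclusion is symmetric. We take as known bounded features $\phi_a$ whose centered cluster means $X_a$ form a basis of $H_a$. Then $X_1=BX_0$ for an $s\times d$ matrix $B$, which is the only cross-world ingredient of $\Phi_1$. We can write $F_a=(1+X_a^\top u_a)\bar F_a$. The function $u_a$ is bounded, because $u_a\bar F_a=\mathrm{Cov}(X_a)^{-1}\mathbb E(X_aF_a)$.

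To display the role of the intracluster correlation, embed this model in the family

$$F_0=(1+\sqrt\lambda\,X_0^\top u_0)\bar F_0,\qquad F_1=\{1+\sqrt\lambda\,(B'X_0)^\top u_1\}\bar F_1,\tag{4}$$

with $X_0\sim Q$, $0<\lambda\le1$ and $B'$ near $B$. Every intracluster correlation is proportional to $\lambda$. We assume that $1+X_1^\top u_1$ is bounded away from zero, so that (4) defines probability laws.

Let $n\ge3$ be the least integer with $D_n(s)>sd$. Let $\hat T_{am}$ average the tensor products of $\phi_a$, centered at its sample mean, over all $m$-tuples of distinct members of the same cluster in arm $a$. Define

$$\hat B\in\arg\min_\Gamma\sum_{m=2}^n\frac{\|\hat T_{1m}-\Gamma^{\otimes m}\hat T_{0m}\|^2}{\|\hat T_{02}\|^{m}},\qquad \varepsilon_I=\frac1{\sqrt I}\Big(1+\frac1{N\lambda}\Big)^{n/2}.$$

**Theorem 3 (Estimation).** *Consider model (4) under Assumptions 1 and 2, with $Q$ fixed and generic in its moments up to order $n$. Let $N\ge n$ and $\lambda$ vary with $I$ so that $\varepsilon_I\to0$.*

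*(a) $\hat B-B'=O_P(\varepsilon_I)$, uniformly over $B'$ near $B$. For fixed $N$, $\lambda$ and $B'$, the limit law of $\sqrt I(\hat B-B')$ is centered normal.*

*(b) Suppose also that $D_{n-1}(s)\ne sd$, and that $Q$ has a density whose square root is continuously differentiable on $\mathbb R^d$. There is $c>0$ such that, for all large $I$, every estimator $\check B$ satisfies*

$$\sup_{\|B'-B\|\le\varepsilon_I}P_{B'}\big(\|\check B-B'\|\ge c\,\varepsilon_I\big)\ge1/4.$$

For a fixed total sample size $IN$, the rate is best when $N$ is of order $1/\lambda$, and then $\varepsilon_I^2\asymp1/(IN\lambda)$. Intracluster correlation therefore improves precision for this target. The proof also shows stability under misspecification: adding an arbitrary term of size at most $\delta\to0$ to $B'X_0$ gives error $O_P(\varepsilon_I+\delta)$.

### 3.2 High-dimensional heterogeneity without exact sharing

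The arms can be strongly related even when $s=0$. We next consider this situation when heterogeneity has many dimensions; $K$ binary mediators allow up to $2^K-1$.

Let $N\ge3$ and $d_0=d_1=r$. Fix the loadings, with $Z$, $X_0$ and $X_1$ standardized to identity covariance. Put $B=\mathbb EX_1X_0^\top$, whose singular values are the cross-world canonical correlations. The tensors $T_a=\mathbb EX_a^{\otimes3}$ are observable by (1). Write $T_a(x)$ for the matrix obtained by contracting $T_a$ with $x$. Define the population functionals

$$\tilde B\in\arg\min_{\|\Gamma\|_{\rm op}\le1}\|T_1-\Gamma^{\otimes3}T_0\|,\qquad x^\top B^\dagger y=\frac{r^3\,\langle T_1(x),\tilde BT_0(y)\tilde B^\top\rangle}{\|\tilde B\|_F^4\,\|T_0\|^2}.$$

**Theorem 4.** *Let Assumptions 2 and 3 hold, and suppose that $\|B\|_F^2\ge\rho r$ for some $\rho>0$. Let the tensor $\mathbb EZ^{\otimes3}$ be nonzero, with direction drawn uniformly from the unit sphere of symmetric tensors. Then, with probability at least $1-Ce^{-cr}$ over this direction,*

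$$\|B^\dagger-B\|_{\rm op}\le C\sqrt{\log r/r},$$

*where $c,C>0$ depend only on $\rho$.*

Random orientation is a stronger premise than Definition 2, but no factor needs to be shared. For an outcome regression that is additive over peers, $\mu=(N-1)^{-1}\sum_{j\ge2}\kappa(m_1,m_j)$, we have

$$\omega=\iint\kappa(y,x)\{1+u_1(y)^\top Bu_0(x)\}\,\bar F_1(dy)\bar F_0(dx).$$

Substituting $B^\dagger$ for $B$ thus changes $\omega$ by at most $C\|\kappa\|_\infty\|u_0\|_{L^2}\|u_1\|_{L^2}\sqrt{\log r/r}$.

### 3.3 Nested Dirichlet process mixtures

Ohnishi and Li (2024) build their prior on the nested Dirichlet process (Rodríguez et al., 2008), which violates Assumption 3. For its Gaussian location version, an analogue of Theorem 2(d) holds with continuous mediators.

Let $F_0=G_k*\mathrm N(0,\Sigma)$ with probability $\pi_k$, where $\Sigma$ is fixed and nonsingular. The $\pi_k$ are Dirichlet process stick-breaking weights. The $G_k$ are i.i.d. Dirichlet processes on $\mathbb R^K$ whose base measure has a positive density. Call a Markov kernel $\Lambda$ *injective* if $\sigma\Lambda\ne0$ for every nonzero, absolutely continuous, finite signed measure $\sigma$. One example is a measurable bijection followed by additive Gaussian noise.

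**Proposition 2.** *Let Assumptions 1 and 2 hold with $N\ge3$. For almost every draw of $(\pi_k,G_k)_{k\ge1}$, the observed law identifies the response kernel, up to Lebesgue-null sets, within the class of cluster-invariant injective kernels. Within that class it therefore identifies every $\theta(J,L)$.*

## 4 Concluding Remarks

Under nested exchangeability, finite-dimensional heterogeneity and genericity, a parallel CRT reveals which cluster factors its arms share once the cluster size passes an exact threshold. When the two heterogeneity spaces are nested, this replaces cross-world mediator independence in the identification of spillover mediation.

Several limitations remain. Sequential ignorability for the outcome is still assumed, and genericity cannot be tested. Theorem 3 takes the dimensions and features as known. Theorem 4 is a population statement and does not supply an efficient algorithm. We have not studied finite-sample performance, and third moments will be imprecise in trials with a few dozen clusters. In such trials the moment restrictions may be most useful for narrowing a sensitivity analysis.

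## Appendix A. Proofs of the Theorems

### A.1 Preliminaries

Identify $x\in\mathbb R^d$ with the random variable $x^\top Z$. Then $H_0$, $H_1$ and $S$ are subspaces of $\mathbb R^d$ determined by the loadings. Put $p_m(x)=\mathbb E(x^\top Z)^m$, and give $\mathbb R^d$ the inner product defined by $p_2$. Up to a change of basis, a match of dimension $t$ consists of a $t$-dimensional subspace $W\subset H_0$ and a linear isometry $\varphi:W\to H_1$ such that

$$p_m\circ\varphi=p_m|_W,\qquad m=3,\dots,N.\tag{5}$$

It is genuine exactly when $\varphi(x)=x$ on $W$.

We use three standard facts about semialgebraic sets (Bochnak et al., 1998). Projections preserve semialgebraicity and do not increase dimension. The dimension of a family is at most that of its base plus the largest dimension of a fibre. A Lebesgue-null semialgebraic set lies in the zero set of a nonzero polynomial.

For the remark after Definition 2, condition on the atoms of the Dirichlet process and on all but the first $k$ stick-breaking variables. The first $k$ weights have a joint density, and the vector of raw moments of orders $1,\dots,N$ is an affine function of them. Once $k$ exceeds the number of moments, this function is almost surely onto, because the monomial vectors of the atoms then span affinely. Hence the raw moments have a joint density, and so do the central moments.

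### A.2 Proof of Theorem 1(a)

**Lemma 1.** *Let $g$ be an orthogonal map of $\mathbb R^e$ with $\operatorname{rank}(g-\mathrm{Id})=q\ge1$. On symmetric 3-tensors, $g^{\otimes3}-\mathrm{Id}$ has rank greater than $q(e-q)+q(q-1)/2$.*

*Proof.* Diagonalize $g$ over $\mathbb C$. Let $v_1,\dots,v_q$ be eigenvectors with eigenvalues $\zeta_i\ne1$, and let $w_1,\dots,w_{e-q}$ span the fixed space. The rank is the number of cubic monomials in these vectors that $g$ moves.

All $q(e-q)$ monomials $v_iw_j^2$ are moved. For $i<j$, at least one of $v_i^2v_j$ and $v_iv_j^2$ is moved, unless $\zeta_i=\zeta_j$ is a primitive cube root of unity. Since $g$ is real, the two primitive cube roots have a common multiplicity $b\le q/2$. Thus $b(b-1)$ pairs contribute nothing, while the $b^2$ pairs with conjugate primitive roots contribute two monomials each. Finally, $q-2b$ of the cubes $v_i^3$ are moved. The total is at least $q(e-q)+q(q-1)/2+q-b$. ∎

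Fix $t\ge\max(s,1)$ satisfying (2), and put $d'=d_0+d_1-t$. We may assume $t\le\min(d_0,d_1)$. Then $D_2(t)\le t^2\le td'$, so $N\ge3$. Write

$$D^\circ(t)=\sum_{m=3}^N\binom{t+m-1}{m}=t\,f(t),\qquad f(t)=\sum_{m=3}^N\frac{(t+1)\cdots(t+m-1)}{m!}.$$

Inequality (2) says that $f(t)>d'-(t+1)/2$. The term $m=3$ shows that $f(j)-f(j-1)\ge1/2$ for all $j\ge1$.

Fix $p_2$. For an isometry $\varphi:W\to H_1$, let $E$ be the largest subspace of $W$ with $\varphi(E)=E$. It exists because sums preserve this property, and it lies in $S$. Set

$$e=\dim E,\qquad k=t-e,\qquad g=\varphi|_E,\qquad q=\operatorname{rank}(g-\mathrm{Id}),$$

and let $c(e,q)=q(e-q)+q(q-1)/2$. The isometry is genuine exactly when $k=q=0$.

*Step 1: counting constraints.* For fixed $\varphi$, the equations (5) are linear in $(p_3,\dots,p_N)$. In degree $m$, the adjoint of $p_m\mapsto p_m\circ\varphi-p_m|_W$ is

$$\mathrm{Sym}^mW\to\mathrm{Sym}^m\mathbb R^d,\qquad\tau\mapsto\varphi^{\otimes m}\tau-\tau.$$

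Let $E_\tau$ be the smallest subspace with $\tau\in\mathrm{Sym}^mE_\tau$, namely the column space of a flattening of $\tau$. Because $\varphi$ is injective, $E_{\varphi^{\otimes m}\tau}=\varphi(E_\tau)$. Any $\tau$ in the kernel therefore has $\varphi(E_\tau)=E_\tau$, so $E_\tau\subset E$. Hence the kernel consists of the $g$-invariant elements of $\mathrm{Sym}^mE$. The system (5) thus has rank at least

$$D^\circ(t)-D^\circ(e)+\operatorname{rank}\big\{(g^{\otimes3}-\mathrm{Id})|_{\mathrm{Sym}^3E}\big\}.\tag{6}$$

*Step 2: counting candidates.* The isometries with given $(e,q)$ form a semialgebraic set. They are specified by the following choices.

* The subspace $E\subset S$ has $e(s-e)\le ek$ parameters. Here we use $t\ge s$.
* The map $g$ has at most $c(e,q)$ parameters, for its moved subspace and an orthogonal map of that subspace.
* The subspace $W\ominus E\subset H_0\ominus E$ has $k(d_0-t)$ parameters.
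* An isometry from $W\ominus E$ into $H_1\ominus E$ has $k(d_1-e)-k(k+1)/2$ parameters.

The dimension of the set is therefore at most

$$kd'-k(k+1)/2+c(e,q).\tag{7}$$

*Step 3: comparison.* If $k\ge1$, then

$$D^\circ(t)-D^\circ(e)=kf(t)+e\{f(t)-f(e)\}>k\Big(d'-\frac{t+1}2\Big)+\frac{ek}2=kd'-\frac{k(k+1)}2.$$

Both sides vanish if $k=0$. By Lemma 1, the last term of (6) exceeds $c(e,q)$ if $q\ge1$, and both vanish if $q=0$. So (6) strictly exceeds (7) unless $k=q=0$.

For each $p_2$, the tuples $(p_3,\dots,p_N)$ that admit a spurious match of dimension $t$ therefore form a set of positive codimension. As $p_2$ varies, the exceptional set is semialgebraic, and it is null by Fubini's theorem. A finite union over $t$ completes the proof. ∎

### A.3 Proof of Theorem 1(b)

Let $\mathcal G$ be the set of $s$-dimensional subspaces $\gamma$ of the external direct sum $H_0\oplus H_1$ on which both projections are injective. It is open in a Grassmannian and has dimension $sd$. Put $p=p_2+\dots+p_N$. The matches of dimension $s$ are the solutions in $\mathcal G$ of the *matching equations*

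$$p(x)=p(y)\quad\text{for all }(x,y)\in\gamma.$$

The only genuine one is $\gamma^*=\{(x,x):x\in S\}$.

**Lemma 2.** *For generic $Q$, either (i) the matches near $\gamma^*$ form a smooth manifold of positive dimension, or (ii) the matching equations have injective derivative at $\gamma^*$. If $D_N(s)<sd$, then (i) holds.*

*Proof.* Let $\mathcal P_a$ be the space of polynomials on $H_a$ with terms of degrees $2,\dots,N$. Let $\mathcal I$ consist of the triples $(\gamma,q_0,q_1)\in\mathcal G\times\mathcal P_0\times\mathcal P_1$ such that $q_0(x)=q_1(y)$ on $\gamma$. For each $\gamma$ these are $D_N(s)$ independent linear conditions, so $\mathcal I$ is a vector bundle over $\mathcal G$.

Let $\varpi:\mathcal I\to\mathcal P_0\times\mathcal P_1$ be the projection. The kernel of $d\varpi$ is the kernel of the derivative of the matching equations with respect to $\gamma$. The map $\varpi$ is equivariant under $GL(H_0)\times GL(H_1)$, which acts transitively on $\mathcal G$. The maximal rank of $d\varpi$ on $\mathcal I$ is therefore attained in the fibre over $\gamma^*$. On that fibre the derivative of the equations is linear in $(q_0,q_1)$, so the maximal rank is attained outside a proper algebraic subset.

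The linear map $p\mapsto(p|_{H_0},p|_{H_1})$ is onto this fibre. Indeed, use coordinates $(x,y_0,y_1)$ on $\mathbb R^d$, with $x\in S$ and $y_a$ in a complement of $S$ in $H_a$, and take $p=q_0(x,y_0)+q_1(x,y_1)-q_0(x,0)$. For generic $Q$, the rank of $d\varpi$ is thus maximal at the true point, and hence constant nearby. By the constant rank theorem, the nearby matches form a manifold of dimension $\dim\ker d\varpi\ge sd-D_N(s)$. ∎

If $N=2$, changing the sign of $\psi_1$ turns a genuine match into a spurious one. Alternative (i) of Lemma 2 also gives spurious matches. It remains to treat the case $N\ge3$ and $D_N(s)=sd$ under alternative (ii).

By symmetry, assume $d_1\ge d_0$. Then $d_1>s$, since otherwise $d=s$ and $D_N(s)\ge s(s+1)(s+5)/6>sd$. The pairs $(W,\varphi)$, with $\dim W=s$ and $\varphi$ an isometry, form a closed manifold $\mathcal X\subset\mathcal G$ of dimension

$$sd-s(s+1)/2=D^\circ(s).$$

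It fibres over the Grassmannian $\mathrm{Gr}_s(H_0)$, and the fibres have positive dimension because $d_1>s$.

Let $\mathcal E$ be the vector bundle over $\mathrm{Gr}_s(H_0)$ whose fibre at $W$ consists of the polynomials on $W$ with terms of degrees $3,\dots,N$. Its rank $D^\circ(s)$ exceeds the dimension of its base. A section transversal to the zero section therefore has no zeros, and the pullback of $\mathcal E$ to $\mathcal X$ also has a section without zeros.

When the rank of a bundle equals the dimension of its closed base, all transversal sections have the same number of zeros modulo two. This is the homotopy invariance of mod 2 intersection numbers (Guillemin and Pollack, 1974, Chapter 2). The differences in (5) form a section of the pullback, and by (ii) it has a transversal zero at $\gamma^*$. That zero cannot be the only one, so a spurious match exists. ∎

### A.4 Proof of Theorem 2

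By Theorem 1, $t^*=s$, and $\xi=F_0(\psi_0)=F_1(\psi_1)$ is an orthonormal basis of $S$. Conditional independence of the members gives

$$F_{1-a}\Phi_a=\bar F_a+\xi^\top\mathbb E(\xi F_a).$$

Applied to a bounded $h$, the last term is the orthogonal projection of $F_a(h)-\bar F_a(h)$ onto $S$. Since the $\sigma$-field of $\mathcal M$ is countably generated,

$$F_a=F_{1-a}\Phi_a\quad\text{almost surely whenever }s=d_a.\tag{8}$$

Assumptions 1 and 2 also give

$$\omega=\mathbb E\int\mu\;d\big(F_1\otimes F_0^{\otimes(N-1)}\big).\tag{9}$$

(a) Replacing $F_1$ by $F_0\Phi_1$ in (9) yields the observable term in (3). The residual is $F_1-F_0\Phi_1=(\zeta^\top v)\bar F_1$, where $\zeta=F_1(\psi_1^\perp)$ and $v(y)=\mathbb E_1\{\psi_1^\perp(M_2)\mid M_1=y\}$. Since $\mathrm{Cov}(\zeta)=\mathrm{Id}$, the Cauchy–Schwarz inequality gives $\mathbb E\int|\zeta^\top v|\,d\bar F_1\le\chi$. This proves (3).

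(b) Substitute (8) with $a=0$ into (9).

(c) By (8), the true and imputed mediators have the same mean given $U$. Let $\Theta^J$ be the common conditional mean of the true and imputed versions of $M_j^J$. In either version, given $U$, the peer average is independent of member 1 and lies within $CN^{-1/2}$ of $\Theta^L$ in $L^2$. Both expectations are therefore within $CN^{-1/2}$ of $\mathbb E\{\alpha(\Theta^L)+\Theta^{J\top}\beta(\Theta^L)\}$.

(d) Let $\Lambda$ be the transition matrix. From $F_1=F_0\Lambda$ we get $s=d_1$, so (8) gives $F_0(\Lambda-\Phi_1)=0$. Since $d_0=|\mathcal M|-1$, the support of the law of $F_0$ spans $\mathbb R^{\mathcal M}$. Hence $\Lambda=\Phi_1$, and

$$P\{\mathbf M(0)=\mathbf x,\mathbf M(1)=\mathbf y\}=P\{\mathbf M(0)=\mathbf x\}\prod_j\Phi_1(x_j,y_j).\qquad∎$$

### A.5 Proof of Proposition 1

For $\mu=h_1(m_1)(N-1)^{-1}\sum_{j\ge2}h_0(m_j)$, we have $\omega=\mathbb E\{F_1(h_1)F_0(h_0)\}$. It therefore suffices to change one such cross-moment while preserving the mediator law in each arm. The second model is completed by coupling $M_j(0)$ and $M_j(1)$ independently given $U$, and by keeping the outcome mechanism.

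(i) Use coordinates $(\xi,\zeta_0,\zeta_1)$ such that $(\xi,\zeta_a)$ is a basis of $H_a$. Take a cube on which the density is bounded below, and let $c_a$ be the midpoint of its $\zeta_{a1}$-edge. On that cube, add $\epsilon(\zeta_{01}-c_0)(\zeta_{11}-c_1)$ to the density. For small $\epsilon\ne0$ this is a density with the same laws of $(\xi,\zeta_0)$ and $(\xi,\zeta_1)$, but a different value of $\mathbb E\zeta_{01}\zeta_{11}$.

(ii) Suppose that $s=d_1$; the other case is symmetric. Theorem 1(b) gives a spurious match $(\psi_0,\psi_1)$ of dimension $s$, and rescaling $Z$ preserves it. Write $F_1=\{1+F_1(\psi_1)^\top u\}\bar F_1$ with $u$ bounded, and set $F_1'=\{1+F_0(\psi_0)^\top u\}\bar F_1$. This is a probability law when the scale of $Z$ is small.

The treated-arm law depends only on moments up to order $N$, so it is unchanged. However, $F_1'(\psi_1)-F_1(\psi_1)=F_0(\psi_0)-F_1(\psi_1)$ has a nonzero coordinate, and that coordinate lies in $H_0$. Choose $h_1$ to be the corresponding coordinate of $\psi_1$, and choose $h_0$ so that $F_0(h_0)$ equals this difference. The cross-moment then changes by $\mathbb EF_0(h_0)^2>0$. ∎

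### A.6 Proof of Theorem 3

(a) Put $v=\lambda+1/N$, and first center the features at their true mean. Given $U$, each centered feature is its cluster mean, of size $O(\sqrt\lambda)$, plus an independent bounded error with mean zero. In the within-cluster average of order $m$, the terms containing exactly $k$ errors have second moment $O(\lambda^{m-k}N^{-k})$, by orthogonality across subsets of members. The average therefore has second moment $O(v^m)$.

The sample mean has error $O_P(\sqrt{v/I})$. A binomial expansion of the recentered products then gives

$$\lambda^{-m/2}\hat T_{am}=T_{am}+O_P\{I^{-1/2}(v/\lambda)^{m/2}\}=T_{am}+O_P(\varepsilon_I),\qquad m\le n,\tag{10}$$

uniformly in $B'$. Here $T_{0m}=\mathbb EX_0^{\otimes m}$ and $T_{1m}=B'^{\otimes m}T_{0m}$.

Let $\Psi(\Gamma)=(\Gamma^{\otimes m}T_{0m})_{m=2}^n$. In the nested case, $\mathcal G$ is parametrized by the full-rank $s\times d$ matrices, and the matching equations up to order $n$ read $\Psi(\Gamma)=\Psi(B)$. Any solution has full rank, by the equation for $m=2$. Theorem 1(a) shows that $B$ is the only solution, so Lemma 2 shows that $d\Psi$ is injective at $B$. The quadratic component makes $\Psi$ proper. Consequently, for some $c>0$,

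$$\|\Psi(\Gamma)-\Psi(B')\|\ge c\min(\|\Gamma-B'\|,1)\quad\text{for all }\Gamma\text{ and all }B'\text{ near }B.\tag{11}$$

By (10), the criterion at $B'$ is $O_P(\varepsilon_I^2)$. Its quadratic component shows that $\hat B=O_P(1)$. Applying (10) again gives $\|\Psi(\hat B)-\Psi(B')\|=O_P(\varepsilon_I)$, and (11) gives the rate. A perturbation of $B'X_0$ of size $\delta$ adds $O(\delta)$ to (10), which proves the stability remark.

For fixed $N$ and $\lambda$, the $\hat T_{am}$ are smooth functions of averages of bounded i.i.d. variables. The first-order condition for $\hat B$ has nonsingular derivative, because $d\Psi$ is injective and the population residual is zero. The implicit function theorem and the delta method give asymptotic normality.

(b) We have $D_{n-1}(s)<sd$. Lemma 2, applied with $n-1$ in place of $N$, gives a smooth unit-speed curve $B_t$ through $B_0=B$ along which the moments of $B_tX_0$ below order $n$ are constant. Keep the control arm and the outcome mechanism fixed. Let $h_t$ be the Hellinger distance between the laws of one treated cluster under $B_t$ and under $B$.

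Since $B$ has full row rank, $B_t=BR_t$ for a smooth curve of invertible matrices with $R_0=\mathrm{Id}$. The square-root density of $X_0$ is continuously differentiable with compact support. The laws of $R_tX_0$ and $X_0$ are therefore at Hellinger distance $O(t)$, and data processing gives $h_t^2\le Ct^2$.

Now suppose that $N\lambda\le1$. Relative to $\bar F_1^{\otimes N}$, the treated mediators have density

$$\ell_t(\mathbf m)=\mathbb E\prod_{j=1}^N\{1+\sqrt\lambda\,(B_tX_0)^\top u_1(m_j)\}.$$

Expand the product over subsets of members. Different subsets give orthogonal terms, because $\bar F_1(u_1)=0$. Subsets of size below $n$ cancel in $\ell_t-\ell_0$, and the moment tensors of order $m$ differ by at most $C^m|t|$. Hence

$$\int(\ell_t-\ell_0)^2\,d\bar F_1^{\otimes N}\le t^2\sum_{m\ge n}\binom Nm(C\lambda)^m\le C't^2(N\lambda)^n.$$

The factors in $\ell_0$ are bounded away from zero, so $\log(1+x)\ge x-Cx^2$ applies to them. Jensen's inequality and $\mathbb EX_0=0$ give $\ell_0\ge e^{-CN\lambda}\ge e^{-C}$. Therefore $h_t^2\le Ct^2(N\lambda)^n$.

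Together, the two bounds give $Ih_t^2\le Ct^2/\varepsilon_I^2$. Take $t$ to be a small constant multiple of $\varepsilon_I$. The two laws of the whole trial are then within total variation distance $1/2$, while $\|B_t-B\|\ge t/2$. The two-point testing bound proves the claim. ∎

### A.7 Proof of Theorem 4

We use two inequalities for a standard Gaussian vector $G$ (Vershynin, 2018). A 1-Lipschitz function of $G$ deviates from its mean by more than $u$ with probability at most $2e^{-cu^2}$. A quadratic form $G^\top RG$ does so with probability at most $2\exp\{-c\min(u^2/\|R\|_F^2,\,u/\|R\|_{\rm op})\}$. Each event below has probability at least $1-Ce^{-cr}$, and we may assume that $r$ is large.

Both $\tilde B$ and $B^\dagger$ are invariant under rescaling of $\mathbb EZ^{\otimes3}$. We may therefore take this tensor to be standard Gaussian on $\mathrm{Sym}^3\mathbb R^d$. Each $T_a$ is then standard Gaussian on $\mathrm{Sym}^3\mathbb R^r$, and

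$$T_1=B^{\otimes3}T_0+V,$$

where $V$ is a centered Gaussian tensor, independent of $T_0$, with covariance at most $\mathrm{Id}$. Concentration and nets on the unit sphere give

$$\|T_0\|^2=r^3/6+O(r^2),\qquad\|V\|\le Cr^{3/2},\qquad\sup_{|x|=1}\|T_a(x)\|_{\rm op}\le C\sqrt r.\tag{12}$$

*Step 1: the least-squares fit.* Let $\mathcal A_\Gamma=\Gamma^{\otimes3}-B^{\otimes3}$, acting on symmetric tensors. Its operator norm is at most 2 when $\Gamma$ is a contraction. The contractions have an $r^{-2}$-net in operator norm with at most $(3r^2)^{r^2}$ points. A union bound, conditional on $T_0$ for the second inequality, shows that on this net

$$\big|\,\|\mathcal A_\Gamma T_0\|-\|\mathcal A_\Gamma\|_F\big|\le Cr\sqrt{\log r},\qquad\langle V,\mathcal A_\Gamma T_0\rangle\le Cr\sqrt{\log r}\,\|\mathcal A_\Gamma T_0\|.$$

By (12), moving to the nearest net point changes the two norms by $O(1)$ and the inner product by $O(r)$. Optimality of $\tilde B$ gives $\|\mathcal A_{\tilde B}T_0\|^2\le2\langle V,\mathcal A_{\tilde B}T_0\rangle$. It follows that $\|\mathcal A_{\tilde B}\|_F^2\le Cr^2\log r$.

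The trace of $R^{\otimes3}$ on symmetric tensors is $\{(\operatorname{tr}R)^3+3\operatorname{tr}R\operatorname{tr}R^2+2\operatorname{tr}R^3\}/6$. For contractions this yields

$$6\|\mathcal A_\Gamma\|_F^2=\|\Gamma\|_F^6-2\langle\Gamma,B\rangle^3+\|B\|_F^6+O(r^2).$$

Let $a=\|\Gamma\|_F$ and $b=\|B\|_F$, and let $\vartheta$ be the angle between the two matrices. The leading expression equals $(a^3-b^3)^2+2a^3b^3(1-\cos^3\vartheta)$. This is at least $\tfrac3{16}b^4\|\Gamma-B\|_F^2$. For $a\le b/2$ the first term suffices, and for $a>b/2$ we use $1-\cos^3\vartheta\ge\tfrac34(1-\cos\vartheta)$. Since $b^2\ge\rho r$, we obtain

$$\|\tilde B-B\|_F\le C\sqrt{\log r}.\tag{13}$$

*Step 2: the correction.* For unit vectors $x,y$, put

$$q(x,y)=\langle T_1(x),BT_0(y)B^\top\rangle=\sum_{k,l}T_1(x,Be_k,Be_l)\,T_0(y,e_k,e_l).$$

Its expectation is an average over the six permutations of the tensor indices. The identity permutation contributes $\|B\|_F^4\,x^\top By$, and each of the others contributes $O(r)$. Moreover, $q(x,y)$ is a Gaussian quadratic form whose matrix has operator norm at most 1 and Frobenius norm at most $r$. A union bound over $1/4$-nets of the sphere gives

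$$\sup_{|x|=|y|=1}\big|q(x,y)-\|B\|_F^4\,x^\top By/6\big|\le Cr^{3/2}.$$

By (12) and (13), replacing $B$ by $\tilde B$ in $q(x,y)$ changes it by at most

$$2\|T_1(x)\|_{\rm op}\|T_0(y)\|_{\rm op}\,\sqrt r\,\|\tilde B-B\|_F\le Cr^{3/2}\sqrt{\log r}.$$

The normalizing factor in $B^\dagger$ is $6\|B\|_F^{-4}\{1+O(\sqrt{\log r/r})\}$, and $\|B\|_F^4\ge\rho^2r^2$. The result follows. ∎

### A.8 Proof of Proposition 2

The argument is an infinite-dimensional form of the usual three-view identification of mixtures (Allman et al., 2009). Almost surely, the $\pi_k$ are positive and distinct, the $G_k$ have disjoint sets of atoms, and the sequence $(G_k)$ is weakly dense among probability laws. Put $P_k=G_k*\mathrm N(0,\Sigma)$. Gaussian convolution is injective on finite signed measures and on bounded functions modulo null sets. We therefore have two properties.

1. If $\sum_k|c_k|<\infty$ and $\sum_kc_kP_k=0$, then every $c_k$ is zero.
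2. If $h$ is bounded and $P_k(h)=0$ for all $k$, then $h=0$ almost everywhere.

Let injective kernels $\Lambda$ and $\Lambda'$ give the same law for three treated members. For bounded $h$, define the sequences $f_h(k)=P_k\Lambda(h)$ and $f'_h(k)=P_k\Lambda'(h)$. Both families are dense in $\ell^2(\pi)$. Indeed, if $g$ is orthogonal to every $f_h$, then $\sum_k\pi_kg_kP_k\Lambda=0$, so $g=0$ by injectivity and property 1.

Equality of the laws of pairs extends $f_h\mapsto f_h'$ to a unitary operator $O$ with $O1=1$. Equality of the laws of triples gives $O(f_hg)=f_h'\,Og$ for every $g\in\ell^2(\pi)$. Taking $g=\mathbf 1_k$ shows that $O\mathbf 1_k$ is supported on $\{l:P_l\Lambda'=P_k\Lambda\}$.

The laws $P_l\Lambda'$ are distinct, as are the laws $P_k\Lambda$. The support is therefore a single index $\tau(k)$, and $\tau$ is injective. From $O1=1$ we get $O\mathbf 1_k=\mathbf 1_{\tau(k)}$. Unitarity gives $\pi_{\tau(k)}=\pi_k$, so $\tau(k)=k$.

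Hence $P_k(\Lambda h-\Lambda'h)=0$ for all $k$ and $h$. Property 2, applied to a countable generating algebra, gives $\Lambda=\Lambda'$ almost everywhere. The control-arm law and $\Lambda$ then determine the joint law of all potential mediators. ∎
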